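\documentclass[11pt,a4paper]{article}
\usepackage[margin=0.85in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lmax}{\lambda_{\max}}
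\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sub}{\mathrm{sub}}
\newcommand{\wt}{\mathrm{wt}}

\title{Instance-Optimal Stopping Rules\\ for Strongly Convex Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aolaritei, L\'evy, Bach and Jordan showed that stochastic gradient descent (SGD) on a $\mu$-strongly convex problem with bounded stochastic gradients can certify its own accuracy as it runs. They asked whether the remaining gap between their certificates and the true error can be reduced. We reduce it, and we determine exactly how far it can be reduced at high confidence. Our confidence sequences are observable, are valid for every first-order algorithm, and require only a directional moment bound of some order $q>1$. Along SGD, the confidence logarithm multiplies a directional variance of the stochastic gradients instead of their full second moment. For $q>2$, the resulting rule certifies squared distance $\varepsilon$ at level $1-\alpha$ within $(2+o_{\Prob}(1))\lmax(\Sigma_\star)\log(1/\alpha)/(\mu^2\varepsilon)$ iterations as $\varepsilon,\alpha\to0$, where $\Sigma_\star$ is the unknown noise covariance at the optimizer. We prove that no valid rule stops earlier, including the constant $2$, on any smooth instance with an interior optimizer and bounded, nondegenerate noise. In this limit the earlier distance certificate needs more iterations by a factor of at least $4\tr(\Sigma_\star)/\lmax(\Sigma_\star)$. For fixed $\alpha$, our rule also removes the factor $\log\log(1/\varepsilon)$ from the stopping time.
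\end{abstract}

\section{Introduction}

A stochastic optimization method never sees its own error. To stop at a prescribed accuracy, it must infer that error from noisy gradients, and the inference must survive being repeated at every iteration. Confidence sequences, which cover their target at all times at once, are designed for this purpose \cite{darling,howard}.

For strongly convex objectives, Aolaritei, L\'evy, Bach and Jordan \cite{albj} constructed such sequences from the observed run of SGD. Their main results \cite[Theorems~3.5 and~3.8]{albj} assume that the stochastic gradients $g_t$ are bounded by $G$, and replace $G^2$ in the leading term by the realized values of $\norm{g_t}^2$. In their experiments this shortens certified runs by orders of magnitude. The certificates still lie well above the true error, and \cite[Section~5.7]{albj} leaves open whether this gap can be reduced.

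Some of the gap may come from the analysis, and some may be the unavoidable cost of a guarantee. Worst-case rates cannot separate the two, since the certificates of \cite{albj} already have the optimal worst-case order up to iterated logarithms. We therefore ask about individual problems:
\begin{center}
\emph{On a given problem, how early can SGD be stopped with a valid certificate?}
\end{center}
We answer with a new certificate and a lower bound that agree to first order.

\subsection{Problem formulation}

Let $\cX\subseteq\R^d$ be closed and convex, and let $f:\cX\to\R$ be differentiable.\footnote{Section~\ref{sec:cs}, and Section~\ref{sec:rates} with $m=0$, remain true with the same proofs for subgradients.}

\begin{assumption}[Strong convexity]\label{as:sc}
For a known $\mu>0$ and all $x,y\in\cX$,
\[
f(y)\ge f(x)+\inner{\nabla f(x)}{y-x}+\tfrac\mu2\norm{y-x}^2 .
\]
\end{assumption}

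Fix a filtration $\{\cF_t\}_{t\ge0}$ and write $\E_{t}=\E[\,\cdot\mid\cF_t]$. At time $t\ge1$, an algorithm chooses an $\cF_{t-1}$-measurable point $x_t\in\cX$ and receives an $\cF_t$-measurable vector $g_t$. With $x^\star$ the minimizer of $f$, put
\[
z_t\coloneqq x_t-x^\star,\qquad F_t\coloneqq f(x_t)-f(x^\star),\qquad \xi_t\coloneqq g_t-\nabla f(x_t).
\]

\begin{assumption}[Stochastic gradients]\label{as:grad}
For every $t$, $\E_{t-1}g_t=\nabla f(x_t)$. Moreover, there are known constants $q\in(1,\infty]$ and $G>0$ such that, for every unit vector $w$,
\[
\bigl(\E_{t-1}|\inner{g_t}{w}|^q\bigr)^{1/q}\le G\qquad\text{almost surely}.
\]
For $q=\infty$, this means $\norm{g_t}\le G$.
\end{assumption}

The case $q=\infty$ is the setting of \cite[Section~3]{albj}, and $q<2$ allows infinite variance. By passing to regular conditional distributions, $w$ may be taken $\cF_{t-1}$-measurable. The two assumptions imply
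\begin{equation}\label{eq:apriori}
\norm{\nabla f(x_t)}\le G,\qquad \norm{z_t}\le G/\mu,\qquad F_t\le G^2/(2\mu).
\end{equation}
Nothing else is needed for validity. The algorithm matters only when we ask how small the certificates become.

\begin{assumption}[Projected SGD]\label{as:sgd}
For some $\gamma\ge1$,
\[
x_{t+1}=\Pi_\cX(x_t-\eta_tg_t),\qquad \eta_t=\frac{\gamma}{\mu(t+\gamma-1)},\qquad t\ge1 .
\]
\end{assumption}

The values $\gamma=1$ and $\gamma=2$ give the two schedules for which \cite{albj} proves rates.

\begin{definition}[Correct stopping rule]
A \emph{rule} is a stopping time $\tau$ with an $\cF_\tau$-measurable output $\hat x\in\cX$. It is \emph{$(\varepsilon,\alpha)$-correct for distance} on a class of problems if
\[
\Prob\bigl(\tau<\infty,\ \norm{\hat x-x^\star}^2>\varepsilon\bigr)\le\alpha
\]
for every problem in the class. Correctness \emph{for suboptimality} is defined with $f(\hat x)-f(x^\star)$ in place of the squared distance.
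\end{definition}

An observable bound on the error that holds at all times with probability $1-\alpha$ gives a correct rule: stop when the bound first reaches $\varepsilon$.

\subsection{Contributions}

Write $L_t\coloneqq\log(e/\alpha)+\log\log(et)$.
\begin{itemize}
\item[(i)] \textbf{Confidence sequences for any algorithm under a moment bound.}
We certify the last iterate, a suffix average and the linearly weighted average (Theorem~\ref{thm:valid}). Neither bounded gradients nor the SGD recursion is used.

\item[(ii)] \textbf{A sharper finite-time rate.}
Along SGD with bounded gradients, the distance certificate is, with high probability, of order at most
\[
\frac1{\mu^2}\left[\frac{\bar\sigma_t^2+\bar v_tL_t}{t}+\frac{G^2L_t^2}{t^2}\right].
\]
Here $\bar\sigma_t^2$ and $\bar v_t$ are the average trace and the average top eigenvalue of the conditional second moments of the stochastic gradients, which may be centered at $\nabla f(x^\star)$. A version with realized moments holds for every $q>1$ (Theorem~\ref{thm:rate}). In the distance certificate of \cite{albj}, $\log(1/\alpha)$ multiplies the uncentered trace on every trajectory (Proposition~\ref{prop:old}).

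\item[(iii)] \textbf{The exact cost of certification.}
Let $v_\star$ be the top eigenvalue of the noise covariance at $x^\star$, and put
\begin{equation}\label{eq:T}
T^{\dist}\coloneqq\frac{2v_\star\log(1/\alpha)}{\mu^2\varepsilon},\qquad
T^{\sub}\coloneqq\frac{v_\star\log(1/\alpha)}{\mu\varepsilon}.
\end{equation}
As $\varepsilon,\alpha\to0$, our rules stop by these times to first order, without knowing $v_\star$ (Theorem~\ref{thm:upper}). On each regular instance no correct rule stops sooner, even a rule designed for that instance (Theorem~\ref{thm:lower}). This is our main result.

\item[(iv)] \textbf{No iterated logarithm in the stopping time.}
For fixed $\alpha$, our rules stop after $O_\Prob(1/\varepsilon)$ iterations. The distance rule of \cite{albj} needs order $\varepsilon^{-1}\log\log(1/\varepsilon)$ (Corollary~\ref{cor:compare}).
\end{itemize}

\subsection{Related work}

\noindent\textbf{Anytime-valid inference and certified stopping.}
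The framework is due to Aolaritei and Jordan \cite{aj}, and the closest work is \cite{albj}. Aolaritei, Dupuis, Haddouche and Rebeschini \cite{muon} certify stationarity for momentum methods on smooth nonconvex problems, and allow finite-variance noise at a cost polynomial in $1/\alpha$. Bonnerjee and Ramdas \cite{br} extend the recursive approach to other iterative algorithms and develop betting-based bounds; we rely on the account of their work in \cite{muon}. Our lower bound applies to every rule that is correct on the bounded-gradient class and observes the SGD trajectory, however it is constructed.

Our scalar inequality combines known devices: a pointwise bound from \cite{fan}, stitching \cite{howard} over two scales as in \cite[Theorem~3.3]{albj}, and truncation in the spirit of Catoni \cite{catoni}. Empirical Bernstein bounds with a sharp leading constant are known for bounded observations \cite{wsr}. Normalizing by a running maximum and summing by parts is taken from Ivgi, Hinder and Carmon \cite{dog}.

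\medskip\noindent\textbf{Accuracy certificates and covariance-dependent rates.}
Bounding suboptimality by an average of lower models is classical \cite{nor}. Stochastic versions at a fixed horizon and with a known noise scale appear in \cite{lns,gl}. A trace plus a top eigenvalue times $\log(1/\alpha)$ is the benchmark in mean estimation \cite{lm}, and clipped SGD has convergence bounds that distinguish total from directional noise \cite{das,liu}. Those bounds are stated in terms of the noise parameters and are not observable when these are unknown.

\medskip\noindent\textbf{Lower bounds.}
We use the change of measure familiar from best-arm identification \cite{kcg}, with tilted distributions as in the local minimax theory of Duchi and Ruan \cite{dr}. In that theory the difficulty of \emph{estimating} $x^\star$ depends on the Hessian. Our alternatives also flatten the objective near $x^\star$, which removes the Hessian from the difficulty of \emph{certifying} it. Proposition~\ref{prop:rare} adapts the rare-event argument of \cite{dllo}.

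\subsection{Organization and notation}

\noindent\textbf{Organization.}
Section~\ref{sec:cs} constructs the certificates, Section~\ref{sec:rates} bounds them at finite times, and Section~\ref{sec:opt} establishes optimality. Appendix~\ref{app:proofs} contains the proofs and Appendix~\ref{app:lemmas} four supporting lemmas.

\medskip\noindent\textbf{Notation.}
Norms are Euclidean, $\Pi_\cX$ is the projection onto $\cX$, $y^{\otimes2}=yy^\top$, and $0/0=0$. The symbols $O_\Prob$ and $o_\Prob$ denote orders in probability on a fixed problem.

\section{Anchored Confidence Sequences under a Moment Bound}\label{sec:cs}

The noise enters through sums of $\inner{\xi_s}{z_s}$, whose directions are unknown and change at every step. In \cite{albj} these terms are controlled through $|\inner{g_s}{z_s}|\le\norm{g_s}\norm{z_s}$ and a recursive bound on $\norm{z_s}$. We instead fix a time $n$, called an anchor, and write
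\begin{equation}\label{eq:split}
\sum_{s=n}^t\inner{\xi_s}{z_s}=\Bigl\langle\sum_{s=n}^t\xi_s,\ z_n\Bigr\rangle+\sum_{s=n}^t\inner{\xi_s}{x_s-x_n}.
\end{equation}
In the first term the direction is unknown but does not move, so one eigenvalue bounds its quadratic variation. In the second term the directions move but are observed.

Both terms are handled by one scalar inequality. For $j\in\Z$, let
\[
\kappa(j)\coloneqq\log\bigl(4(|j|+2)\log^2(|j|+2)\bigr).
\]
Then $\kappa\ge1$, and comparison with an integral gives $\sum_{j\in\Z}e^{-\kappa(j)}\le\frac1{8\log^22}+\frac1{2\log2}<1$. Given $n,\ell\ge1$ and $i,j\in\Z$, set
\begin{gather*}
N_i\coloneqq2^in,\qquad V_j\coloneqq G^2ne^{j/\ell},\qquad \ell_{ij}\coloneqq\ell+\kappa(i)+\kappa(j),\\
A_{ij}\coloneqq\sqrt{2V_j\ell_{ij}},\qquad B_{ij}\coloneqq4GN_i^{1/q}\ell_{ij}^{1-1/q},
\end{gather*}
and define
\begin{equation}\label{eq:boundary}
\fB_{n,\ell}(V,N)\coloneqq\inf\Bigl\{\bigl(\sqrt{A_{ij}}+\sqrt{B_{ij}}\bigr)^2:\ N_i\ge N,\ V_j\ge V\Bigr\}.
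\end{equation}
This boundary is nondecreasing in $V$ and $N$.

\begin{lemma}[Empirical Bernstein bound under a moment condition]\label{lem:eb}
Let $\{H_s\}_{s\ge1}$ be adapted, with conditional $L^q$ norms at most $2G$. For $n,\ell\ge1$, with probability at least $1-2e^{-\ell}$,
\[
\max_{r\le N}\Bigl|\sum_{s=1}^r(H_s-\E_{s-1}H_s)\Bigr|\le\fB_{n,\ell}\Bigl(\sum_{s=1}^NH_s^2,\ N\Bigr)\qquad\text{for all }N\ge1 .
\]
\end{lemma}

\subsection{Controlling the noise after an anchor}

The anchors are the times $n=2^k$, $k\ge0$. Fix $\alpha\in(0,1)$ and an integer $k_0$ before the run, and put
\[
\ell_n\coloneqq\log(4/\alpha)+\kappa(k-k_0).
\]
The default is $k_0=0$. In Section~\ref{sec:opt}, $k_0$ is chosen from the target accuracy.

Let $m_1\coloneqq0$. For an anchor $n\ge2$, let $m_n$ be the projection of $\frac2n\sum_{s=n/2}^{n-1}g_s$ onto $\{y:\norm y\le G\}$. For $t\ge n$, write $N=t-n+1$ and define
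\begin{align*}
\Delta_{n,t}&\coloneqq\max_{n\le s\le t}\norm{x_s-x_n}, &
h_{n,t}&\coloneqq(x_t-x_n)/\Delta_{n,t},\\
\Lambda_{n,t}&\coloneqq\lmax\Bigl(\sum_{s=n}^t(g_s-m_n)^{\otimes2}\Bigr), &
W_{n,t}&\coloneqq\sum_{s=n}^t\inner{g_s-m_n}{h_{n,s}}^2,\\
a_{n,t}&\coloneqq\fB_{n,\ell_n}(\Lambda_{n,t},N)/N, &
b_{n,t}&\coloneqq\fB_{n,\ell_n}(W_{n,t},N)/N .
\end{align*}

\begin{proposition}[Anchored noise bound]\label{prop:noise}
Under Assumptions~\ref{as:sc} and~\ref{as:grad}, with probability at least $1-\alpha$, for all anchors $n$ and all $t\ge n$,
\[
\Bigl|\frac1N\sum_{s=n}^t\inner{\xi_s}{z_s}\Bigr|\le a_{n,t}\norm{z_n}+2b_{n,t}\Delta_{n,t}.
\]
\end{proposition}

\subsection{Observable certificates}

The only unknown on the right is $\norm{z_n}$. It appears linearly, so strong convexity can absorb it. Define
\begin{align}
\phi_{n,t}(u)&\coloneqq\frac1N\sum_{s=n}^t\Bigl(\inner{g_s}{x_s-u}-\frac\mu2\norm{x_s-u}^2\Bigr),\notag\\
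D^\circ_{n,t}&\coloneqq2b_{n,t}\Delta_{n,t}+\inf_{0<\vartheta<1}\left\{\frac{a_{n,t}^2}{2\mu\vartheta}+\max_{u\in\cX}\Bigl[\phi_{n,t}(u)+\frac{\mu\vartheta}2\norm{u-x_n}^2\Bigr]\right\},\label{eq:D}
\end{align}
and let $D_{n,t}$ be $D^\circ_{n,t}$ truncated to $[0,G^2/(2\mu)]$. Put $\bar x_{n,t}\coloneqq\frac1N\sum_{s=n}^tx_s$. With $n$ ranging over anchors, our certificates are
\[
U^{\sub}_t\coloneqq\min_{n\le t}D_{n,t},\qquad
U^{\dist}_{t+1}\coloneqq\min_{n\le t}\Bigl(\norm{x_{t+1}-\bar x_{n,t}}+\sqrt{2D_{n,t}/\mu}\Bigr)^2 .
\]
Let $\hat x_t$ be $\bar x_{n,t}$ for the smallest anchor attaining $U_t^{\sub}$. To cover the linearly weighted average studied in \cite{albj}, we also define, for $t\ge4$,
\[
S_t\coloneqq\sum_{s=4}^ts,\qquad t_n\coloneqq\min\{4n,t\},\qquad
U^{\wt}_t\coloneqq\frac1{S_t}\sum_{n\le t/2}t_n(t_n-n+1)D_{n,t_n}.
\]

\begin{theorem}[Observable confidence sequences for any algorithm]\label{thm:valid}
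Under Assumptions~\ref{as:sc} and~\ref{as:grad}, with probability at least $1-\alpha$, the following hold together for all $t$ at which they are defined:
\[
\norm{x_{t+1}-x^\star}^2\le U^{\dist}_{t+1},\qquad
f(\hat x_t)-f(x^\star)\le U^{\sub}_t,\qquad
\frac1{S_t}\sum_{s=4}^tsF_s\le U^{\wt}_t .
\]
\end{theorem}

The theorem covers momentum, clipping, preconditioning and arbitrary stepsizes. It also covers minibatches, viewed as consecutive queries at one point.

\begin{remark}[Computation]
With $\bar g_{n,t}=\frac1N\sum_{s=n}^tg_s$, the maximum in \eqref{eq:D} is attained at
\[
u=\Pi_\cX\Bigl(x_n+\frac{\bar x_{n,t}-x_n-\bar g_{n,t}/\mu}{1-\vartheta}\Bigr).
\]
Each anchor requires a few running sums and one $d\times d$ matrix, whose eigenvalue is needed only at inspection times. Validity is preserved by any data-dependent choice of $\vartheta$, any admissible $(i,j)$ in \eqref{eq:boundary}, any upper bound on $\Lambda_{n,t}$, and any restriction of the two minima to fewer anchors. \hfill$\clubsuit$
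\end{remark}

\section{Decay Rates along SGD Trajectories}\label{sec:rates}

Fix $m\in\{0,\nabla f(x^\star)\}$ with $\norm m\le G$. This vector appears only in the analysis, so one certificate satisfies the bounds below for either choice. Define
\[
R_t\coloneqq\max_{s\le t}\mu s\norm{z_s},\qquad h^\star_t\coloneqq\frac{z_t}{\eta_tR_t}.
\]
Under Assumption~\ref{as:sgd}, $h^\star_t$ is predictable and has norm at most one. The realized total and directional second moments are
\[
\hat\sigma_t^2\coloneqq\frac1t\sum_{s=1}^t\norm{g_s-m}^2,\qquad
\hat v_t\coloneqq\sup_h\frac1t\sum_{s=1}^t\inner{g_s-m}{h_s}^2\le\hat\sigma_t^2 .
\]
The supremum is over constant unit vectors, the sequence $h^\star$, and the sequences $h_{n,\cdot}$, extended by zero before time $n$. With $\Sigma_s\coloneqq\E_{s-1}(g_s-m)^{\otimes2}$, their predictable counterparts are
\[
\bar\sigma_t^2\coloneqq\frac1t\sum_{s=1}^t\tr\Sigma_s,\qquad \bar v_t\coloneqq\frac1t\sum_{s=1}^t\lmax(\Sigma_s).
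\]

\begin{theorem}[Decay rate of the anchored confidence sequences]\label{thm:rate}
Suppose Assumptions~\ref{as:sc}--\ref{as:sgd} hold and $k_0=0$. There is a constant $C$, depending only on $\gamma$, with the following properties.
\begin{itemize}
\item[(i)] With probability at least $1-\alpha$, for all $t\ge2$,
\[
\mu^2U^{\dist}_{t+1}+\mu U_t^{\sub}\le C\cR_t,\qquad
\cR_t\coloneqq\frac{\hat\sigma_t^2+\hat v_tL_t}{t}+G^2\Bigl(\frac{L_t}t\Bigr)^{2-2/q},
\]
and, for all $t\ge4$, $\mu U_t^{\wt}\le Ct^{-2}\sum_{n\le t/2}t_n^2\cR_{t_n}$.
\item[(ii)] If $q=\infty$, then with probability at least $1-\alpha$, for all $t\ge1$,
\[
\cR_t\le C\left[\frac{\bar\sigma_t^2+\bar v_tL_t}{t}+\frac{G^2L_t^2}{t^2}\right].
\]
\end{itemize}
\end{theorem}

Suppose $q=\infty$, and $\bar\sigma_s^2\le\sigma^2$ and $\bar v_s\le v$ for all $s$. Summing over anchors then gives
\[
\mu U_t^{\wt}\le C\left[\frac{\sigma^2+vL_t}t+\frac{G^2L_t^2\log t}{t^2}\right],
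\]
so the weighted average has the same leading order.

To compare with \cite{albj}, we need a lower bound on their certificate. Let $\widehat U_{t+1}$ denote the distance certificate of \cite[Theorem~3.5]{albj} in the configuration of their Proposition~3.6: $\eta_t=1/(\mu t)$, $t_0=3$ and $R_0=G^2/\mu^2$.

\begin{proposition}[Size of the recursive certificate]\label{prop:old}
On every trajectory with $\norm{g_s}\le G$ for all $s$,
\[
\widehat U_{t+1}\ge\frac{8\log(1/\alpha)}{\mu^2t^2}\sum_{s=4}^t\norm{g_s}^2,\qquad t\ge4 .
\]
If also $\frac1t\sum_{s\le t}\norm{g_s}^2\to M>0$, then $\liminf_{t\to\infty}t\,\widehat U_{t+1}/\log\log t\ge32M/\mu^2$.
\end{proposition}

There are thus two separate gains. First, the logarithm moves from the trace to the top eigenvalue. When $L_t\asymp\log(1/\alpha)$, this improves the leading term by a factor of order $\min\{L_t,\bar\sigma_t^2/\bar v_t\}$. Second, an active constraint no longer contributes $\norm{\nabla f(x^\star)}^2$ to that term. For example, if $\nabla f(x^\star)\ne0$ and $\sum_s\norm{g_s-\nabla f(x^\star)}^2<\infty$, our bound is $O(L_t^2/t^2)$, while $\widehat U_{t+1}$ is at least of order $1/t$. The worst-case rates of \cite{albj} hold almost surely, whereas ours hold with high probability. The minimum of the two certificates, each at level $\alpha/2$, has both properties.

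The last term of $\cR_t$ is the only one that involves $G$. It is necessary, apart from the iterated logarithm.

\begin{proposition}[Necessity of the moment term]\label{prop:rare}
Let $\cX=[-G/(2\mu),G/(2\mu)]$, $x_1=0$ and $t\ge\log(1/\alpha)$. Let $U$ be a function of the SGD trajectory up to time $t$ such that $\Prob(|z_{t+1}|^2>U)\le\alpha$ whenever Assumptions~\ref{as:sc}--\ref{as:sgd} hold. Then, on the trajectory $g_1=\dots=g_t=0$,
\[
U\ge\frac{G^2}{4\mu^2}\Bigl(\frac{\log(1/\alpha)}{2t}\Bigr)^{2-2/q}.
\]
\end{proposition}

\section{Optimal Stopping Times}\label{sec:opt}

Proposition~\ref{prop:rare} shows that $G$ can be absent from the $1/t$ term only if $q>2$. We now determine the leading constant in that range.

\subsection{Upper bound}

\begin{assumption}[Limiting covariance]\label{as:cov}
We have $q>2$ and $\E_{t-1}\xi_t^{\otimes2}=\Sigma(x_t)$ for a function $\Sigma$. Both $\Sigma$ and $\nabla f$ are continuous at $x^\star$. With $\Sigma_\star\coloneqq\Sigma(x^\star)$, the eigenvalue $v_\star\coloneqq\lmax(\Sigma_\star)$ is positive.
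\end{assumption}

\begin{proposition}[Leading constant of the certificates]\label{prop:sharp}
Suppose Assumptions~\ref{as:sc}--\ref{as:sgd} and~\ref{as:cov} hold. Consider a deterministic sequence of triples $(t,\alpha,k_0)$ with $t\to\infty$ and
\[
\ell\coloneqq\log(4/\alpha)+\kappa(\lfloor\log_2t\rfloor-k_0)=o(t).
\]
Then $U^{\dist}_{t+1}$ and $U_t^{\sub}$ are $O_\Prob(\ell/t)$. If moreover $\ell\to\infty$, then
\[
U^{\dist}_{t+1}\le(1+o_\Prob(1))\frac{2v_\star\ell}{\mu^2t},\qquad
U^{\sub}_t\le(1+o_\Prob(1))\frac{v_\star\ell}{\mu t}.
\]
\end{proposition}

For fixed $\alpha$ and $k_0$ we have $\ell\sim\log\log t$, so $2v_\star$ replaces the coefficient $32M$ in Proposition~\ref{prop:old}.

When the target $\varepsilon$ is known, the error budget can be centered at the relevant time scale. Define
\begin{align*}
\tau^{\dist}&\coloneqq\inf\{t:U^{\dist}_{t+1}\le\varepsilon\}, &&\text{using }k_0=\lceil\log_2(G^2/(\mu^2\varepsilon))\rceil,\\
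\tau^{\sub}&\coloneqq\inf\{t:U^{\sub}_{t}\le\varepsilon\}, &&\text{using }k_0=\lceil\log_2(G^2/(\mu\varepsilon))\rceil .
\end{align*}
The outputs are $x_{\tau^{\dist}+1}$ and $\hat x_{\tau^{\sub}}$. Both rules are $(\varepsilon,\alpha)$-correct for all $\varepsilon$ and $\alpha$, by Theorem~\ref{thm:valid}. Below, $\bullet$ stands for either $\dist$ or $\sub$, and $T^\bullet$ is given by \eqref{eq:T}.

\begin{theorem}[Stopping time of the anchored rules]\label{thm:upper}
Suppose Assumptions~\ref{as:sc}--\ref{as:sgd} and~\ref{as:cov} hold.
\begin{itemize}
\item[(i)] For fixed $\alpha$, $\tau^\bullet=O_\Prob(1/\varepsilon)$ as $\varepsilon\to0$.
\item[(ii)] If $\varepsilon\to0$ and $\alpha\to0$, at any relative speed, then $\Prob(\tau^\bullet\le(1+c)T^\bullet)\to1$ for every $c>0$.
\end{itemize}
\end{theorem}

\subsection{A matching lower bound on every regular instance}

Fix $\cX$, $\mu$, $G$ and $x_1$. Let $\mathcal P$ be the class of instances $(f,\{P_x\}_{x\in\cX})$ in which $f$ satisfies Assumption~\ref{as:sc}, and the kernel $P_x$ has mean $\nabla f(x)$ and is supported in $\{g:\norm g\le G\}$. Given $\cF_{t-1}$, $g_t$ is drawn from $P_{x_t}$. The filtration is generated by the stochastic gradients and any independent randomization.

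Call an instance in $\mathcal P$ \emph{regular} if three conditions hold. The optimizer $x^\star$ is interior to $\cX$. The function $f$ extends to a $\mu$-strongly convex function on $\R^d$ with Lipschitz gradient. The covariance $\Sigma(x)$ of $P_x$ is continuous at $x^\star$ and uniformly positive definite on $\cX$.

\begin{theorem}[Instance-wise lower bound]\label{thm:lower}
Suppose Assumption~\ref{as:sgd} holds. Consider any sequence of rules $(\tau,\hat x)$ that are $(\varepsilon,\alpha)$-correct on $\mathcal P$ for the criterion $\bullet$, with $\varepsilon\to0$ and $\alpha\to0$. Then, on every regular instance and for every $c\in(0,1)$,
\[
\Prob\bigl(\tau\le(1-c)T^\bullet\bigr)\to0 .
\]
\end{theorem}

The rules may return any point, and may be tailored to the instance on which they are evaluated. The proof uses SGD only through $\E\norm{z_t}^2=O(1/t)$, so it applies to every fixed algorithm with this rate.

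\begin{corollary}[Optimality and comparison]\label{cor:compare}
On every regular instance, under Assumption~\ref{as:sgd}, $\tau^\bullet/T^\bullet\to1$ in probability as $\varepsilon,\alpha\to0$. For $\gamma=1$, the rule $\widehat\tau\coloneqq\inf\{t\ge3:\widehat U_{t+1}\le\varepsilon\}$ of \cite{albj} satisfies, in the same limit,
\[
\frac{\widehat\tau}{\tau^{\dist}}\ge(1-o_\Prob(1))\,\frac{4\tr\Sigma_\star}{\lmax(\Sigma_\star)} .
\]
For fixed $\alpha$, almost surely $\liminf_{\varepsilon\to0}\varepsilon\widehat\tau/\log\log(1/\varepsilon)>0$.
\end{corollary}

\begin{remark}[The residual gap]
On regular instances and at high confidence, these results answer the question of \cite{albj}. The certified run can be shortened, by a factor of at least $4d$ for isotropic noise, and no further first-order gain is possible. In particular, $T^\bullet$ does not involve the Hessian. Curvature larger than $\mu$ may make the iterates more accurate, but it does not let them be certified sooner. The iterates stay too close to $x^\star$ to reveal that curvature at the scale $\sqrt\varepsilon$. \hfill$\clubsuit$
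\end{remark}

\begin{remark}[Scope]
Coverage and Theorem~\ref{thm:rate} are nonasymptotic, while the exact constants are limits on a fixed problem. We do not claim optimal constants for boundary optimizers, for nonsmooth objectives, for $U^{\wt}$, or for the coefficient of $\log\log t$. We report no numerical comparison. \hfill$\clubsuit$
\end{remark}

\appendix

\section{Proofs}\label{app:proofs}

We repeatedly use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$. We also use summation by parts: for $0\le c_1\le\dots\le c_N$ and vectors $y_s$,
\begin{equation}\label{eq:abel}
\Bigl\|\sum_{s=1}^Nc_sy_s\Bigr\|\le2c_N\max_{r\le N}\Bigl\|\sum_{s=1}^ry_s\Bigr\|.
\end{equation}
Under Assumption~\ref{as:sgd}, write $p_s\coloneqq1/\eta_s$ and $p_0\coloneqq0$. This sequence is increasing, and
\begin{equation}\label{eq:p}
\mu s/\gamma\le p_s\le\mu s,\qquad 0\le p_s-\mu\le p_{s-1},\qquad s\ge1 .
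\end{equation}

\subsection{Proofs of Section~\ref{sec:cs}}

\subsubsection{Proof of Lemma~\ref{lem:eb}}

For $c\in(0,1)$ and every real $x$,
\begin{equation}\label{eq:pointwise}
\exp\Bigl(x-\frac{x^2}{2(1-c)}\Bigr)\le1+x+(-x-c)_+ .
\end{equation}
Indeed, on $[-c,\infty)$ the function $\log(1+x)-x+\frac{x^2}{2(1-c)}$ has derivative $x\bigl(\frac1{1-c}-\frac1{1+x}\bigr)$, so its minimum is its value $0$ at $x=0$. For $x\le-c$, the left side of \eqref{eq:pointwise} is increasing and the right side is constant.

Fix $(i,j)$ and write $A=A_{ij}$, $B=B_{ij}$. Define $c$ and $\theta$ by
\[
c=\frac{\sqrt B}{\sqrt A+\sqrt B},\qquad \frac{\ell_{ij}}\theta=\frac A2+\frac B{2c}.
\]
Dropping either summand in the second equation gives
\[
\theta V_j\le A,\qquad 2G\theta/c\le(\ell_{ij}/N_i)^{1/q}.
\]
For $q<\infty$, the inequality $(y-c)_+\le c|y/c|^q$ yields
\[
\E_{s-1}(-\theta H_s-c)_+\le2G\theta\,(2G\theta/c)^{q-1}\le2G\theta(\ell_{ij}/N_i)^{1-1/q}=\frac{\theta B}{2N_i}.
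\]
For $q=\infty$ the left side is zero, because $2G\theta\le c$.

Let $M_r=\sum_{s\le r}(H_s-\E_{s-1}H_s)$. By \eqref{eq:pointwise} and $1+y\le e^y$, the process
\[
\exp\Bigl(\theta M_r-\frac{\theta^2}{2(1-c)}\sum_{s\le r}H_s^2-\frac{r\theta B}{2N_i}\Bigr)
\]
is a supermartingale. Hence, outside an event of probability at most $e^{-\ell_{ij}}$, every $r\le N_i$ with $\sum_{s\le r}H_s^2\le V_j$ satisfies
\[
M_r\le\frac A2+\frac B{2c}+\frac A{2(1-c)}+\frac B2\le\frac A{1-c}+\frac Bc=(\sqrt A+\sqrt B)^2 .
\]
Apply this to $-H_s$ as well, and take a union bound using $\sum_{i,j}e^{-\ell_{ij}}\le e^{-\ell}$. A pair $(i,j)$ that is admissible at time $N$ is admissible at every $r\le N$, and the lemma follows. \qed

\subsubsection{Proof of Proposition~\ref{prop:noise}}

Fix an anchor $n$. The vectors $w=z_n/\norm{z_n}$ and $m_n$ are $\cF_{n-1}$-measurable, and $h_{n,s}$ is predictable with norm at most one. Lemma~\ref{lem:eb}, started at time $n$, therefore applies to $\inner{g_s-m_n}{w}$ and to $\inner{g_s-m_n}{h_{n,s}}$. The sums of squares are at most $\Lambda_{n,t}$ and $W_{n,t}$, respectively. With probability at least $1-4e^{-\ell_n}$, for all $t\ge n$,
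\[
\Bigl|\sum_{s=n}^t\inner{\xi_s}w\Bigr|\le Na_{n,t},\qquad
\max_{n\le r\le t}\Bigl|\sum_{s=n}^r\inner{\xi_s}{h_{n,s}}\Bigr|\le Nb_{n,t}.
\]
Insert these bounds in \eqref{eq:split}, using $x_s-x_n=\Delta_{n,s}h_{n,s}$ and \eqref{eq:abel} for the second term. Finally, $\sum_n4e^{-\ell_n}\le\alpha$. \qed

\subsubsection{Proof of Theorem~\ref{thm:valid}}

Work on the event of Proposition~\ref{prop:noise}. Strong convexity gives
\[
F_s\le\inner{g_s}{z_s}-\tfrac\mu2\norm{z_s}^2-\inner{\xi_s}{z_s}.
\]
Average over $n\le s\le t$ and apply Young's inequality to $a_{n,t}\norm{z_n}$. For every $\vartheta\in(0,1)$,
\[
\frac1N\sum_{s=n}^tF_s\le\phi_{n,t}(x^\star)+\frac{\mu\vartheta}2\norm{x^\star-x_n}^2+\frac{a_{n,t}^2}{2\mu\vartheta}+2b_{n,t}\Delta_{n,t}.
\]
Since $x^\star\in\cX$, the left side is at most $D^\circ_{n,t}$, and by \eqref{eq:apriori} it is at most $D_{n,t}$. Thus
\[
\frac\mu2\norm{\bar x_{n,t}-x^\star}^2\le f(\bar x_{n,t})-f(x^\star)\le\frac1N\sum_{s=n}^tF_s\le D_{n,t}.
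\]
This proves the second claim, and the triangle inequality gives the first. For the third, the intervals $[n,t_n]$ with $n\le t/2$ cover $[1,t]$, and $0\le sF_s\le t_nF_s$ on each of them. \qed

\subsection{Proofs of Section~\ref{sec:rates}}

\subsubsection{Proof of Theorem~\ref{thm:rate}}

Here $C$ depends only on $\gamma$ and may change between occurrences.

\emph{Part (i).} Put
\[
K_t\coloneqq\fB_{1,\log(2e/\alpha)}\Bigl(\sum_{s\le t}\inner{g_s-m}{h_s^\star}^2,\ t\Bigr).
\]
By Lemma~\ref{lem:eb}, with probability at least $1-\alpha$ we have $\max_{r\le t}|\sum_{s\le r}\inner{\xi_s}{h_s^\star}|\le K_t$ for all $t$. Work on this event. Sum Lemma~\ref{lem:step}, and use $p_sz_s=R_sh_s^\star$ and \eqref{eq:abel}. For $1\le r\le t$,
\[
p_r^2\norm{z_{r+1}}^2\le t\hat\sigma_t^2+4R_tK_t .
\]
Since $\mu(r+1)\le2\gamma p_r$ and $R_1\le G$, it follows that $R_{t+1}^2\le G^2+4\gamma^2(t\hat\sigma_t^2+4R_{t+1}K_t)$. Therefore
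\begin{equation}\label{eq:R}
R_{t+1}^2\le C\bigl(G^2+t\hat\sigma_t^2+K_t^2\bigr).
\end{equation}

We claim that every anchor with $2n\le t\le4n$ satisfies
\begin{equation}\label{eq:claim}
\mu^2\Delta_{n,t+1}^2\le C\cR_t,\qquad \mu D_{n,t}\le C\cR_t .
\end{equation}
If $\cR_t\ge G^2$, this follows from \eqref{eq:apriori} and the truncation of $D_{n,t}$. Otherwise
\[
L_t<t,\qquad t\hat v_t\le t\hat\sigma_t^2\le G^2t^2,\qquad G^2L_t/t^2\le\cR_t .
\]
Lemma~\ref{lem:size}(i) then gives $K_t^2\le Ct^2\cR_t$. As $\mu\Delta_{n,t+1}\le2R_{t+1}/n$, the first bound in \eqref{eq:claim} follows from \eqref{eq:R}.

For $n\ge2$, nonexpansiveness of the projection and Jensen's inequality give
\[
\norm{m_n-m}^2\le\sup_{\norm w=1}\frac2n\sum_{s=n/2}^{n-1}\inner{g_s-m}w^2\le8\hat v_t .
\]
For $n=1$, we have $\norm{m_n-m}\le G$ and $t\le4$. In both cases,
\[
\max\{\Lambda_{n,t},W_{n,t}\}\le2t\hat v_t+2t\norm{m_n-m}^2\le18t\hat v_t+8G^2 .
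\]
Since $\ell_n\le CL_t$ and $N\ge t/2$, Lemma~\ref{lem:size}(i) gives $a_{n,t}^2+b_{n,t}^2\le C\cR_t$. Every term in Lemma~\ref{lem:gap} is now at most $C\cR_t/\mu$, which proves \eqref{eq:claim}.

Each $t\ge2$ has an anchor with $2n\le t\le4n$, and $\norm{x_{t+1}-\bar x_{n,t}}\le2\Delta_{n,t+1}$. The bounds on $U^{\sub}_t$ and $U^{\dist}_{t+1}$ follow. For $U_t^{\wt}$, apply \eqref{eq:claim} to each pair $(n,t_n)$ and use $S_t\ge t^2/4$.

\emph{Part (ii).} Let $y_s=(g_s-m)/(2G)$. Apply Lemma~\ref{lem:matrix} with $\delta=\alpha/4$ to the vectors $y_s$, to the scalars $\norm{y_s}$, and to the scalars $\inner{y_s}{h_s^\star}$. Apply it with $\delta=\alpha e^{-\kappa(k)}/4$ to $\inner{y_s}{h_{n,s}}$ for each $n=2^k$. The total failure probability is at most $\alpha$.

In every application, the trace process at time $t$ is at most $\Theta\coloneqq t\bar\sigma_t^2/(4G^2)$. Only anchors $n\le t$ contribute to $\hat v_t$, and for these $\kappa(k)\le CL_t$. Hence, for all $t$,
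\[
t\hat v_t\le2t\bar v_t+CG^2\bigl(L_t+\log(1+\Theta)\bigr),\qquad
t\hat\sigma_t^2\le2t\bar\sigma_t^2+CG^2\bigl(L_t+\log(1+\Theta)\bigr).
\]
Because $L_t\log(1+\Theta)\le L_t\sqrt\Theta\le(L_t^2+\Theta)/2$, we obtain $t^2\cR_t\le C(t\bar\sigma_t^2+t\bar v_tL_t+G^2L_t^2)$. \qed

\subsubsection{Proof of Proposition~\ref{prop:old}}

In the stated configuration, the definitions in \cite[Section~3.1]{albj} read as follows. With $\widehat U_3\coloneqq G^2/\mu^2$ and $t\ge3$,
\[
\widehat V_t=\sum_{s=3}^t\frac{(s-1)^2}{\mu^2}\norm{g_s}^2\widehat U_s,\qquad
\widehat B_t=\frac G\mu\max_{3\le s\le t}(s-1)\sqrt{\widehat U_s}\ \ge\frac{2G^2}{\mu^2}.
\]
After nonnegative terms are dropped, their certificate satisfies
\begin{equation}\label{eq:old}
\widehat U_{t+1}\ge\frac4{t^2}\Bigl(\sqrt{\widehat V_t\Gamma_t}+\widehat B_t\Gamma_t\Bigr),
\end{equation}
where their logarithmic factor obeys
\[
\Gamma_t\ge\log\frac1\alpha+2\log\bigl(1+\log_2(\widehat V_t\vee1)\bigr)+2\log\bigl(1+\log_2(\widehat B_t\vee1)\bigr).
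\]
Put $y=\norm{g_{t+1}}^2/\mu^2\le\widehat B_t$. By \eqref{eq:old},
\[
\widehat V_{t+1}=\widehat V_t+t^2y\,\widehat U_{t+1}\ge\widehat V_t+4y\sqrt{\widehat V_t\Gamma_t}+4y^2\Gamma_t=\Bigl(\sqrt{\widehat V_t}+2y\sqrt{\Gamma_t}\Bigr)^2 .
\]
Iterating, and using \eqref{eq:old} once more,
\begin{equation}\label{eq:old2}
\sqrt{\widehat V_t}\ge\frac2{\mu^2}\sum_{s=4}^t\norm{g_s}^2\sqrt{\Gamma_{s-1}},\qquad
\widehat U_{t+1}\ge\frac{8\sqrt{\Gamma_t}}{\mu^2t^2}\sum_{s=4}^t\norm{g_s}^2\sqrt{\Gamma_{s-1}} .
\end{equation}
The first claim follows from $\Gamma_s\ge\log(1/\alpha)$. Under the additional hypothesis, \eqref{eq:old2} shows that $\widehat V_t/t^2$ and $t\widehat U_t$ are eventually bounded away from zero, and hence so is $\widehat B_t/\sqrt t$. Thus $\Gamma_t\ge4\log\log t-O(1)$. Substituting this in \eqref{eq:old2}, and keeping only the terms with $s\ge\sqrt t$, proves the second claim. \qed

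\subsubsection{Proof of Proposition~\ref{prop:rare}}

Let $\pi=\log(1/\alpha)/(2t)\le1/2$. Let the $Y_s$ be independent, equal to $\frac G2\pi^{-1/q}$ with probability $\pi$ and to $0$ otherwise. Take $g_s=\mu x_s-Y_s$ and $f(x)=\frac\mu2x^2-x\,\E Y_1$. Minkowski's inequality verifies Assumption~\ref{as:grad}, and $x^\star=\frac G{2\mu}\pi^{1-1/q}\in\cX$. The zero trajectory has probability $(1-\pi)^t>e^{-2\pi t}=\alpha$, and on it $x_{t+1}=0$. Validity forces $U\ge|x^\star|^2$ there. \qed

\subsection{Proofs of Section~\ref{sec:opt}}

\subsubsection{Proof of Proposition~\ref{prop:sharp}}

Since $q>2$, we have $\E_{s-1}\norm{g_s}^2\le dG^2$. By Lemma~\ref{lem:step} with $m=0$, the process $p_s^2\norm{z_{s+1}}^2+dG^2(t-s)$, $0\le s\le t$, is a nonnegative supermartingale started at $dG^2t$. Therefore
\begin{equation}\label{eq:moment}
\E\norm{z_t}^2=O(1/t),\qquad \max_{s\le t}p_s^2\norm{z_{s+1}}^2=O_\Prob(t).
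\end{equation}
Fix $\delta\in(0,1/2]$ and $v>v_\star$. For large $t$, let $n$ be the anchor in $(\delta t/2,\delta t]$. Then $N\ge(1-\delta)t$ and $1\le N/n\le2/\delta$. Also $\ell_n=\ell+O(1)$, because $\kappa$ is Lipschitz. By \eqref{eq:moment}, $\Delta_{n,t+1}=O_\Prob(t^{-1/2})$.

By \eqref{eq:moment}, continuity and bounded convergence, $\nabla f(x_s)\to\nabla f(x^\star)$ and $\Sigma(x_s)\to\Sigma_\star$ in $L^2$. In particular $\norm{\nabla f(x^\star)}\le G$. The average of $\xi_s$ over $n/2\le s<n$ tends to zero in $L^2$, so $m_n\to\nabla f(x^\star)$ in $L^2$. Hence
\[
\frac1N\sum_{s=n}^t\norm{\nabla f(x_s)-m_n}^2\to0\qquad\text{in probability}.
\]
The entries of $\xi_s^{\otimes2}-\Sigma(x_s)$ are martingale differences bounded in $L^r$, where $r=\min\{q/2,2\}>1$. By Burkholder's inequality, a sum of $N$ consecutive ones has $L^r$ norm $O(N^{1/r})$. So $\frac1N\sum_{s=n}^t\xi_s^{\otimes2}\to\Sigma_\star$ in probability. By Cauchy--Schwarz, $\frac1N\sum_{s=n}^t(g_s-m_n)^{\otimes2}$ has the same limit.

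With probability tending to one, therefore, $\Lambda_{n,t}\le vN$ and $W_{n,t}\le d\Lambda_{n,t}\le dvN$. Lemma~\ref{lem:size}(ii) shows that $a_{n,t}$ and $b_{n,t}$ are $O_\Prob(\sqrt{\ell/t})$. Lemma~\ref{lem:gap} with $m=0$ now gives
\[
U_t^{\sub}\le D_{n,t}\le\frac{a_{n,t}^2}{2\mu}+O_\Prob\Bigl(\frac{\sqrt\ell}t\Bigr),
\]
and consequently
\[
U^{\dist}_{t+1}\le\Bigl(2\Delta_{n,t+1}+\sqrt{2D_{n,t}/\mu}\Bigr)^2\le\frac{a_{n,t}^2}{\mu^2}+O_\Prob\Bigl(\frac{\sqrt\ell}t\Bigr).
\]
This proves the first assertion. If $\ell\to\infty$, the remainders are $o_\Prob(\ell/t)$, and Lemma~\ref{lem:size}(ii) gives
\[
a_{n,t}^2\le(1+o(1))\frac{2v\ell}{(1-\delta)t}
\]
with probability tending to one. Since $\delta$ and $v-v_\star$ can be arbitrarily small, the second assertion follows. \qed

\subsubsection{Proof of Theorem~\ref{thm:upper}}

For (i), take any sequences $\varepsilon\to0$ and $K\to\infty$, and let $t=\lfloor K/\varepsilon\rfloor$. Then $\lfloor\log_2t\rfloor-k_0=O(\log K)$, so $\ell=O(\log\log K)$. By Proposition~\ref{prop:sharp}, the certificate at time $t$ is $o_\Prob(\varepsilon)$. Hence $\Prob(\varepsilon\tau^\bullet>K)\to0$ along all such sequences, which is the claim.

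For (ii), let $t=\lfloor(1+c)T^\bullet\rfloor$. Then $\lfloor\log_2t\rfloor-k_0=O(\log\log(1/\alpha))$, so $\ell\sim\log(1/\alpha)$ and $\ell/t=O(\varepsilon)$. By Proposition~\ref{prop:sharp}, the certificate at time $t$ is at most $(1+o_\Prob(1))\varepsilon/(1+c)$. \qed

\subsubsection{Proof of Theorem~\ref{thm:lower}}

A rule that is $(\varepsilon,\alpha)$-correct for suboptimality is $(2\varepsilon/\mu,\alpha)$-correct for distance, and this substitution turns $T^{\dist}$ into $T^{\sub}$. It suffices to treat distance. Translate so that $x^\star=0$, let $w$ be a unit top eigenvector of $\Sigma_\star$, and set
\[
\ell=\log(1/\alpha),\qquad \rho^2=(1+c)\varepsilon,\qquad T=\lfloor(1-c)T^{\dist}\rfloor .
\]
Then $T\to\infty$ and $T\mu^2\rho^2/v_\star\sim2(1-c^2)\ell$. Constants $C$ may depend on the instance.

\emph{An alternative objective.}
The function $\psi(x)=f(x)-f(0)-\frac\mu2\norm x^2$ is convex and nonnegative on $\R^d$, and vanishes at $0$. Its gradient is $\beta$-Lipschitz for some $\beta>0$. Hence
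\[
\psi(x)\le\tfrac\beta2\norm x^2,\qquad \norm{\nabla\psi(x)}^2\le2\beta\psi(x).
\]
Let $\chi$ be a convex $C^1$ function with $\chi'=0$ on $(-\infty,\beta\rho^2]$ and $\chi'=1$ on $[2\beta\rho^2,\infty)$. For $u\in\{\rho w,-\rho w\}$, which lies in $\cX$ for small $\varepsilon$, define
\[
f_u(x)=\tfrac\mu2\norm{x-u}^2+\chi(\psi(x)).
\]
Since $\chi$ is convex and nondecreasing, $f_u$ is $\mu$-strongly convex. Since $\psi(u)\le\beta\rho^2$, its minimizer is $u$. Moreover,
\[
\delta(x)\coloneqq\nabla f_u(x)-\nabla f(x)=-\mu u-r(x),\qquad r(x)\coloneqq\bigl(1-\chi'(\psi(x))\bigr)\nabla\psi(x).
\]
The term $r(x)$ vanishes unless $\psi(x)\le2\beta\rho^2$, so $\norm{r(x)}\le2\beta\min\{\norm x,\rho\}$.

\emph{An alternative oracle.}
Define
\[
\frac{dP^u_x}{dP_x}(g)=1+\inner{\Sigma(x)^{-1}\delta(x)}{g-\nabla f(x)} .
\]
The inner product has mean zero under $P_x$ and is bounded by $C\rho$, uniformly in $x$. For small $\varepsilon$, $P_x^u$ is thus a probability measure with the same support as $P_x$. Its mean is $\nabla f(x)+\delta(x)=\nabla f_u(x)$. So $(f_u,\{P_x^u\})$ belongs to $\mathcal P$. Write $\Prob_u$ for its law.

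\emph{The likelihood ratio.}
On $\cF_T$,
\[
\frac{d\Prob_u}{d\Prob}=\prod_{s=1}^T(1+\zeta_s),\qquad \zeta_s=\inner{\Sigma(x_s)^{-1}\delta(x_s)}{\xi_s}.
\]
Under $\Prob$, the $\zeta_s$ are martingale differences with $|\zeta_s|\le C\rho$ and conditional variances $\nu_s=\delta(x_s)^\top\Sigma(x_s)^{-1}\delta(x_s)$. By \eqref{eq:moment},
\[
\sum_{s=1}^T\E\norm{r(x_s)}^2\le C\sum_{s=1}^T\frac1{s+\rho^{-2}}\le C\log(1+T\rho^2)=o(\ell).
\]
By Cauchy--Schwarz, the cross terms satisfy $\sum_{s\le T}\rho\,\E\norm{r(x_s)}=o(\ell)$ as well. Bounded convergence gives $w^\top\Sigma(x_s)^{-1}w\to1/v_\star$ in $L^1$. Together, these show that
\[
\sum_{s=1}^T\nu_s=\frac{T\mu^2\rho^2}{v_\star}+o_\Prob(\ell)=2(1-c^2)\ell+o_\Prob(\ell).
\]
The martingale sums $\sum_{s\le T}\zeta_s$ and $\sum_{s\le T}(\zeta_s^2-\nu_s)$ have variance $O(\ell)$, and $\sum_{s\le T}|\zeta_s|^3=O(\rho\ell)$. Expanding the logarithm, we obtain under $\Prob$
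\begin{equation}\label{eq:lr}
\log\frac{d\Prob_u}{d\Prob}=-(1-c^2)\ell+o_\Prob(\ell).
\end{equation}

\emph{Conclusion.}
The event $E_u=\{\tau\le T,\ \norm{\hat x-u}^2>\varepsilon\}$ lies in $\cF_T$, and correctness gives $\Prob_u(E_u)\le\alpha$. By \eqref{eq:lr},
\[
\Prob(E_u)\le e^{(1-c^2/2)\ell}\,\Prob_u(E_u)+o(1)\le\alpha^{c^2/2}+o(1)\to0 .
\]
As $\rho^2>\varepsilon$, no point is within $\sqrt\varepsilon$ of both $\rho w$ and $-\rho w$. Hence $\{\tau\le T\}\subseteq E_{\rho w}\cup E_{-\rho w}$, and the theorem follows. \qed

\subsubsection{Proof of Corollary~\ref{cor:compare}}

Every instance in $\mathcal P$ satisfies Assumption~\ref{as:grad} with $q=\infty$, and a regular one satisfies Assumption~\ref{as:cov}. The first claim combines Theorems~\ref{thm:upper} and~\ref{thm:lower}.

Theorems~\ref{thm:valid} and~\ref{thm:rate}, applied at arbitrarily small levels, show that $x_t\to x^\star$ almost surely. The strong law for bounded martingale differences then gives $\frac1t\sum_{s\le t}\norm{g_s}^2\to\tr\Sigma_\star$ almost surely. By \eqref{eq:old}, $\widehat U_{t+1}\ge8G^2\log(1/\alpha)/(\mu^2t^2)$, so $\widehat\tau\to\infty$ in both limits considered. Now evaluate Proposition~\ref{prop:old} at $t=\widehat\tau$. Its first bound gives
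\[
\widehat\tau\ge(1-o(1))\frac{8\tr(\Sigma_\star)\log(1/\alpha)}{\mu^2\varepsilon}=(1-o(1))\frac{4\tr\Sigma_\star}{v_\star}\,T^{\dist},
\]
and its second bound gives the claim for fixed $\alpha$. \qed

\section{Supporting Lemmas}\label{app:lemmas}

\begin{lemma}[One-step recursion]\label{lem:step}
Under Assumptions~\ref{as:sc} and~\ref{as:sgd}, for $m\in\{0,\nabla f(x^\star)\}$ and $s\ge1$,
\[
p_s^2\norm{z_{s+1}}^2\le p_{s-1}^2\norm{z_s}^2-2p_s\inner{\xi_s}{z_s}+\norm{g_s-m}^2 .
\]
\end{lemma}
\begin{proof}
For either choice of $m$, optimality and strong convexity give $x^\star=\Pi_\cX(x^\star-\eta_sm)$ and $\inner{\nabla f(x_s)-m}{z_s}\ge\mu\norm{z_s}^2$. By nonexpansiveness, $p_s^2\norm{z_{s+1}}^2\le\norm{p_sz_s-(g_s-m)}^2$. Expand the square and use $p_s^2-2\mu p_s\le(p_s-\mu)^2\le p_{s-1}^2$, which follows from \eqref{eq:p}.
\end{proof}

\begin{lemma}[Pathwise bound on the certificate]\label{lem:gap}
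Under Assumption~\ref{as:sgd}, let $n$ be an anchor with $2n\le t$, let $\norm m\le G$, and put $\Delta=\Delta_{n,t+1}$. Then
\[
D_{n,t}\le\frac{(a_{n,t}+5\mu\Delta)^2}{2\mu}+2b_{n,t}\Delta+\mu\Delta^2+\frac{2G\Delta}t+\frac\gamma{\mu nt}\sum_{s=n}^t\norm{g_s-m}^2 .
\]
\end{lemma}
\begin{proof}
Fix $u\in\cX$, and write $r=\norm{u-x_n}$, $y_s=x_s-x_n$ and $d_s=x_s-x_{s+1}$. The optimality condition for the projection gives
\[
\inner{g_s}{x_{s+1}-u}\le p_s\inner{d_s}{x_{s+1}-u}
=\frac{p_s}2\bigl(\norm{y_s}^2-\norm{y_{s+1}}^2-\norm{d_s}^2\bigr)+p_s\inner{d_s}{x_n-u}.
\]
Add the inequality $\inner{g_s}{d_s}\le\inner m{d_s}+\frac{p_s}2\norm{d_s}^2+\norm{g_s-m}^2/(2p_s)$ and sum over $n\le s\le t$. Here $y_n=0$, and the partial sums of $d_s$ have norm at most $\Delta$. Summation by parts gives
\[
\sum_{s=n}^t\inner{g_s}{x_s-u}\le\frac{p_t\Delta^2}2+2p_t\Delta r+G\Delta+\frac1{2p_n}\sum_{s=n}^t\norm{g_s-m}^2 .
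\]
Let $J$ be the sum of the last three terms in the statement. Using $N\ge t/2$, \eqref{eq:p} and $\norm{x_s-u}^2\ge r^2-2r\Delta$, we get
\[
\phi_{n,t}(u)+\frac{\mu\vartheta}2r^2\le J+5\mu\Delta r-\frac{\mu(1-\vartheta)}2r^2\le J+\frac{(5\mu\Delta)^2}{2\mu(1-\vartheta)}.
\]
For $x,y\ge0$ we have $\inf_{0<\vartheta<1}\{x^2/\vartheta+y^2/(1-\vartheta)\}=(x+y)^2$. This proves the bound for $D^\circ_{n,t}$. The bound is nonnegative, so it also holds for $D_{n,t}$.
\end{proof}

\begin{lemma}[Size of the boundary]\label{lem:size}
Let $K\ge1$ be fixed.
\begin{itemize}
\item[(i)] Suppose $1\le n,N\le t$, $\max\{1,\log\log(et)\}\le L\le t$, $1\le\ell\le KL$ and $0\le V\le KG^2t^2$. Then, for a constant $C$ depending only on $K$,
\[
\fB_{n,\ell}(V,N)\le C\bigl(\sqrt{VL}+Gt^{1/q}L^{1-1/q}\bigr).
\]
\item[(ii)] Suppose $q>2$, $v>0$ is fixed, $1\le N/n\le K$, and $1\le\ell=o(N)$. Then $\fB_{n,\ell}(vN,N)=O(\sqrt{N\ell})$. If $\ell\to\infty$, then $\fB_{n,\ell}(vN,N)\le(1+o(1))\sqrt{2vN\ell}$.
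\end{itemize}
\end{lemma}
\begin{proof}
For $V'>0$, choose $i=\lceil\log_2(N/n)\rceil$ and $j=\lceil\ell\log(V'/(G^2n))\rceil$. Then $N\le N_i\le2N$ and $V'\le V_j\le e^{1/\ell}V'$. Note also that $\kappa(j)\le C\log(2+|j|)$.

For (i), take $V'=\max\{V,G^2\}$. Then $|i|+|j|\le C\ell\log(et)$, so $\ell_{ij}\le CL$. The boundary is at most $2(A_{ij}+B_{ij})$, and the floor in $V'$ contributes at most a multiple of $G\sqrt L\le Gt^{1/q}L^{1-1/q}$.

For (ii), take $V'=vN$. Then $i=O(1)$ and $j=O(\ell)$, so $\ell_{ij}=\ell+O(\log(2\ell))$. Both bounds thus hold for $A_{ij}$, and $B_{ij}/A_{ij}=O((\ell/N)^{1/2-1/q})\to0$.
\end{proof}

The last lemma is a time-uniform version of the matrix Chernoff bound with an intrinsic-dimension factor; the method is that of \cite{tropp,minsker}.

\begin{lemma}[Realized second moments]\label{lem:matrix}
Let $y_s$ be adapted vectors with $\norm{y_s}\le1$. Put $Q_s=\E_{s-1}y_s^{\otimes2}$, and let $\Theta_t=\sum_{s\le t}\tr Q_s$ be the trace process. For $\delta\in(0,1)$, with probability at least $1-\delta$, for all $t$,
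\[
\lmax\Bigl(\sum_{s\le t}y_s^{\otimes2}\Bigr)\le2\sum_{s\le t}\lmax(Q_s)+2+\log\frac1\delta+2\log(1+\Theta_t).
\]
\end{lemma}
\begin{proof}
For a fixed symmetric matrix $H$ and a bounded random symmetric matrix $X$, Lieb's theorem gives $\E\tr e^{H+X}\le\tr\exp(H+\log\E e^X)$ \cite[Corollary~3.3]{tropp}. Let $Y_t=\sum_{s\le t}(y_s^{\otimes2}-2Q_s)$. Since $\exp(y_s^{\otimes2})\preceq I+2y_s^{\otimes2}$, we have $\log\E_{s-1}\exp(y_s^{\otimes2})\preceq2Q_s$. Hence $\tr e^{Y_t}$ is a supermartingale.

It follows that $\Phi_t=\tr(e^{Y_t}-I-Y_t)\ge0$ satisfies $\E_{t-1}\Phi_t\le\Phi_{t-1}+\tr Q_t$. The process $\Theta_t$ is predictable and nondecreasing, and
\[
\frac{\tr Q_t}{(1+\Theta_t)^2}\le\frac1{1+\Theta_{t-1}}-\frac1{1+\Theta_t}.
\]
So $\Phi_t/(1+\Theta_t)^2+1/(1+\Theta_t)$ is a nonnegative supermartingale started at $1$. With probability at least $1-\delta$, therefore, $\Phi_t\le(1+\Theta_t)^2/\delta$ for all $t$. Because $e^\lambda-1-\lambda\ge e^\lambda/2$ for $\lambda\ge2$, this implies
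\[
\lmax(Y_t)\le2+\log(1/\delta)+2\log(1+\Theta_t).
\]
Subadditivity of $\lmax$ completes the proof.
\end{proof}

\end{document}
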